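# The Sample Complexity of Learning Gaussian Graphical Models from Missing Data

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A Gaussian graphical model on $p$ variables with maximum degree $d$ has only $O(pd)$ parameters. Its variables may nevertheless be nearly collinear, so that the condition number $\Lambda$ of its covariance is huge. With complete samples this does no statistical harm. The distribution can be learned to total variation error $\varepsilon$ from about $pd/\varepsilon^2$ samples [DMR20], and selecting the graph also needs no bound on $\Lambda$ [MVL20].

Much less is known when entries are missing. Städler and Bühlmann [SB12] proposed a penalized EM algorithm. The methods with finite-sample guarantees [Che11, LW12, KX12, FJSZ19] instead estimate the covariance one pair at a time, and rely on eigenvalue or incoherence assumptions. In total variation, the closest result is due to Bhattacharyya et al. [BDGW25]. They assemble bivariate estimates to learn a general Gaussian, even under self-censoring, from $\tilde O(p^2\Lambda^2/\varepsilon^2)$ samples. Chen [Che11] closed his paper by suggesting that pairwise covariances waste samples, and asked whether the likelihood could do better.

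We answer this question by finding the minimax sample complexity when each entry is missing with probability $\eta$. For fixed $d$ and $\eta$, up to logarithmic factors, it is

$$\frac{p}{\varepsilon^2}\quad\text{if }\eta\le\frac1{6d+4},\qquad\qquad \frac{p\sqrt\Lambda}{\varepsilon^2}\quad\text{if }\eta\ge\frac{50}{d}\text{ and }p\ge d\log^2\Lambda .$$

A convex likelihood program attains the second rate, whereas every method based on pairwise covariances pays $\Lambda^2$. If $\Lambda$ is unrestricted, the sample complexity jumps at $\eta\asymp1/d$ from nearly linear to nearly exponential in $p$.

## 2 Problem Setup and Notational Convention

Let $d\ge1$, $p\ge2d+1$ and $3\le\Lambda\le\infty$. Let $\mathcal K(\Lambda)$ be the set of positive definite $p\times p$ matrices with at most $d$ off-diagonal nonzeros per row and condition number at most $\Lambda$. For $K\in\mathcal K(\Lambda)$, write $\Sigma=K^{-1}$ and $P_K=\mathcal N(0,\Sigma)$. The graph of $K$ is unknown.

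A sample is a pair $(S,X_S)$ with $X\sim P_K$. The pattern $S$ is independent of $X$, and contains each coordinate independently with probability $\theta=1-\eta\in(0,1)$. The law of a sample is denoted by $P_K^{\rm obs}$.

Fix $0<\varepsilon\le10^{-4}$. An estimator $\hat P$ *succeeds* if, for every $K\in\mathcal K(\Lambda)$, it achieves $\mathrm{TV}(\hat P,P_K)\le\varepsilon$ with probability at least $0.9$. Let $n^*(\Lambda)$ be the least sample size at which some estimator succeeds. The *pairwise covariance* $\Sigma^n_{ij}$ is the average of $X_iX_j$ over the samples that contain both $i$ and $j$.

We write $\Sigma_T$ for a principal submatrix and $\|\cdot\|$ for the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants. We will use [DMR18, Theorem 1.1]: if $\lambda_i$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2-I$ and $s=\min\{1,(\sum_i\lambda_i^2)^{1/2}\}$, then

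$$s/100\le \mathrm{TV}\big(\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_2)\big)\le 3s/2. \tag{1}$$

## 3 Approach: Likelihood over Convex Hulls

Pairwise estimates come from different subsets of the samples. Their errors therefore fail to cancel along a direction of small variance. We first build a covariance surrogate that has small *relative* error along every sparse direction. We then maximize the likelihood over a convex set that pins down each row of $K$.

Put $\delta=C\sqrt{d\log p/(n\theta^{2d+1})}$ and $\rho=3\delta$. Let $\mathcal S_i$ be the set of vectors with at most $d$ nonzeros outside coordinate $i$.

**Step 1.** For each set $T$ of size $2d+1$, let $\hat\Sigma^T$ be the empirical second moment of $X_T$ over the samples with $T\subseteq S$. Find a symmetric $p\times p$ matrix $\tilde\Sigma$ such that

$$(1-\delta)\tilde\Sigma_T\preceq\hat\Sigma^T\preceq(1+\delta)\tilde\Sigma_T\qquad\text{for all such }T.$$

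**Step 2.** Let $\hat k_i$ minimize $u^\top\tilde\Sigma u-2u_i$ over $\mathcal S_i$. This is a best-subset regression, as used in [MVL20]. Define

$$\mathcal C_i=\operatorname{conv}\big\{u\in\mathcal S_i:\ (u-\hat k_i)^\top\tilde\Sigma(u-\hat k_i)\le16\rho^2\,\hat k_i^\top\tilde\Sigma\hat k_i\big\}.$$

**Step 3.** Output $P_{\hat K}$, where the symmetric matrix $\hat K$ solves

$$\text{(CVX)}\qquad\text{minimize }\ \operatorname{tr}(\tilde\Sigma K')-\log\det K'\quad\text{subject to }\ K'\succ0,\ \ K'e_i\in\mathcal C_i\ \text{ for all } i.$$

Each $\mathcal C_i$ is the convex hull of at most $p^d$ ellipsoids, so the procedure consists of convex programs of total size $p^{O(d)}$. It does not use $\Lambda$. Its output need not be sparse.

## 4 Theoretical Guarantee

### 4.1 Main Result

**Theorem 1.**

*(a) If $\eta\le1/(6d+4)$, then $n^*(\infty)\le Cpd\log(p/\varepsilon)/\varepsilon^2$.*

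*(b) For every $\eta$,*

$$n^*(\Lambda)\le\frac{Cpd\log p}{\varepsilon^2}\,\min\big\{\theta^{-2d-1}\sqrt\Lambda,\ \theta^{-2}\Lambda^2\big\}.$$

*The first term is attained by (CVX).*

*(c) If $\eta\ge50/d$ and $p\ge d\log^2\Lambda$, then*

$$n^*(\Lambda)\ge\frac{p}{\varepsilon^2(d\log\Lambda)^C}\,\min\big\{\theta^{-d/20}\sqrt\Lambda,\ \Lambda^2\big\}.$$

**Theorem 2.** *Suppose $\eta\ge C/d$ and $\eta p\ge C\log^2p$. There exist $K,K'\in\mathcal K(\infty)$ and a partition of the variables into two groups with the following properties.*

1. *Under $K$, no edge joins the groups.*
2. *Under $K'$, some linear combination of the first group has correlation above $0.9$ with one of the second.*
3. *Any test between $K$ and $K'$ with both error probabilities at most $0.1$ needs $c\exp(c\eta p/\log^2p)$ samples.*

*The same lower bound holds for $n^*(\infty)$.*

**Proposition 3.** *Fix $p$, $d\ge2$ and $\eta$. Let $n\to\infty$ with $n=o(\Lambda^2)$. Then, eventually, no estimator that sees only $\Sigma^n$ and the patterns succeeds.*

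**Explanations.**

(a) The exponent of $\Lambda$ is $2$ for pairwise covariances, $1/2$ for the best method above the threshold, and $0$ below it. The exponential factor in $d$ in front of $\sqrt\Lambda$ is necessary, up to the constant in its exponent.

(b) Discarding every incomplete sample gives $n^*(\infty)\le Cp^2\theta^{-p}/\varepsilon^2$. In the range of Theorem 2 with $\eta\le1/2$, this is optimal up to a factor $\log^2p$ in the exponent.

(c) The lower bounds are not caused by rarely seen neighborhoods. For fixed $d$ and $\eta$, each neighborhood is fully observed in a constant fraction of the samples. Theorem 1(c) holds even when the graph is known.

(d) The guarantee for (CVX) extends to any pattern distribution independent of $X$. One replaces $\theta^{2d+1}$ by the least probability that a given set of $2d+1$ variables is observed.

### 4.2 Proof of the Theorems

Sections 4.2.1 and 4.2.2 prove the upper bounds. Sections 4.2.3 to 4.2.6 prove the lower bounds, using sparse models in which the variance of one global statistic is hidden. Section 4.2.7 proves Proposition 3.

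#### 4.2.1 Proof of Theorem 1(b)

Assume $\rho\le1/30$, which holds at the stated sample size. Apply a Chernoff bound to the number of samples containing $T$, the Gaussian covariance bound [Ver18, Section 4.7], and a union bound over $T$. With probability at least $0.9$, this gives $(1-\delta)\Sigma_T\preceq\hat\Sigma^T\preceq(1+\delta)\Sigma_T$ for all $T$.

On this event Step 1 is feasible. Writing $|u|^2=u^\top\Sigma u$, every solution satisfies

$$|u^\top(\tilde\Sigma-\Sigma)v|\le\rho\,|u|\,|v| \tag{2}$$

whenever $u$ and $v$ are supported on a common set of size $2d+1$.

**Lemma 4.** *If (2) holds, then $\mathrm{KL}(P_K\|P_{\hat K})\le4\rho^2\sum_i\sqrt{K_{ii}\Sigma_{ii}}$.*

**Proof.** Let $k_i=Ke_i$, so that $\Sigma k_i=e_i$ and $|k_i|^2=K_{ii}$. Put $z=\hat k_i-k_i$. Optimality of $\hat k_i$ gives

$$0\ge z^\top\tilde\Sigma z+2z^\top(\tilde\Sigma-\Sigma)k_i\ge(1-\rho)|z|^2-2\rho|z||k_i|.$$

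Hence $|z|\le3\rho|k_i|$. Since $9(1+\rho)\le16(1-\rho)(1-3\rho)^2$, it follows that $k_i\in\mathcal C_i$. Thus $K$ is feasible for (CVX).

Let $u$ be one of the sparse vectors generating $\mathcal C_i$. Then

$$|u-\hat k_i|^2\le16\rho^2\,\frac{1+\rho}{1-\rho}\,(1+3\rho)^2K_{ii}\le25\rho^2K_{ii},$$

so $|u-k_i|\le8\rho\sqrt{K_{ii}}$. By (2),

$$(u-k_i)^\top(\Sigma-\tilde\Sigma)e_i\le8\rho^2\sqrt{K_{ii}\Sigma_{ii}}.$$

This inequality is affine in $u$, so it holds on all of $\mathcal C_i$. Optimality of $\hat K$ now yields

$$2\,\mathrm{KL}(P_K\|P_{\hat K})\le\operatorname{tr}\big((\Sigma-\tilde\Sigma)(\hat K-K)\big)\le8\rho^2\sum_i\sqrt{K_{ii}\Sigma_{ii}}.\qquad\square$$

Since $K_{ii}\Sigma_{ii}\le\Lambda$, Pinsker's inequality gives the first term of Theorem 1(b).

For the second term, put $\mu=\max_i\Sigma^n_{ii}$ and $\delta'=C\sqrt{\log p/(n\theta^2)}\le1/2$. With probability at least $0.9$, the inverse of $K$ is entrywise within $\delta'\mu$ of $\Sigma^n$. Output any $K'\in\mathcal K(\Lambda)$ whose inverse $\Sigma'$ has this property. Both $K$ and $K'$ then have norm at most $2\Lambda/\mu$.

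Let $\Delta=K'-K$ and $J=\operatorname{tr}(\Delta(\Sigma-\Sigma'))=\operatorname{tr}(\Delta\Sigma\Delta\Sigma')$. Then

$$\frac{\mu^2}{4\Lambda^2}\|\Delta\|_F^2\le J\le2\delta'\mu\sqrt{p(2d+1)}\,\|\Delta\|_F.$$

Therefore $2\,\mathrm{KL}(P_K\|P_{K'})\le J\le16\delta'^2p(2d+1)\Lambda^2$, which completes the proof. $\square$

#### 4.2.2 Proof of Theorem 1(a)

Below the threshold, erasures shrink distances by at most a constant factor.

**Lemma 5.** *If $\eta\le1/(6d+4)$ and $K,K'\in\mathcal K(\infty)$, then*

$$\mathrm{TV}(P_K,P_{K'})\le3\,\mathrm{TV}(P_K^{\rm obs},P_{K'}^{\rm obs}).$$

**Proof.** Let $\Gamma$ be the union of the two graphs, which has degree at most $2d$. Let $\tau(U)$ be the total variation distance between the two marginals on the complement of $U$. It is nonincreasing in $U$. Its mean over the missing set equals $\mathrm{TV}(P_K^{\rm obs},P_{K'}^{\rm obs})$.

Call $U,U'$ *separated* if they are disjoint and no edge of $\Gamma$ joins them. Let $O$ be the remaining vertices. Under both models, $X_U$ and $X_{U'}$ are then independent given $X_O$.

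We use a hybrid argument in the style of [DP17]. Write $g,g'$ for the two densities, and set $h=g'(x_{U'},x_O)\,g(x_U\mid x_O)$. Then $\mathrm{TV}(g,h)=\tau(U)$, and

$$\mathrm{TV}(h,g')=\mathrm{TV}\big(g'(x_O)g(x_U\mid x_O),\ g'(x_U,x_O)\big)\le\tau(U\cup U')+\tau(U').$$

Hence

$$\tau(\emptyset)\le\tau(U)+2\tau(U'). \tag{3}$$

Now draw a separated pair with probability proportional to $\lambda^{|U|+|U'|}$, where $\lambda=1/(2d)$. This is the lattice Widom–Rowlinson model [WR70]. The marginal weight of $U$ is $\lambda^{|U|}(1+\lambda)^{p-|N[U]|}$, where $N[U]$ is the closed neighborhood of $U$. Adding a vertex to $U$ multiplies this weight by at least

$$\lambda(1+\lambda)^{-2d-1}\ge\frac1{e(2d+1)}\ge\frac1{6d+3}.$$

So each vertex lies in $U$ with conditional probability at least $\eta$, whichever other vertices lie in $U$. Revealing the vertices one at a time, we can couple $U$ to contain a copy of the missing set. The same holds for $U'$ by symmetry. Taking expectations in (3) proves the lemma. $\square$

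It remains to learn $P_K^{\rm obs}$. We use Yatracos' minimum distance method [DL01], with Student laws to make its test sets algebraic.

Put $\varepsilon'=\varepsilon/18$ and $\nu=\lceil5p/\varepsilon'^2\rceil$. Let $\bar P_K$ be the law of $X/\sqrt{\chi^2_\nu/\nu}$, where the chi-square variable is independent of $X$. By (1),

$$\mathrm{TV}(\bar P_K,P_K)\le\tfrac32\sqrt{2p/\nu}\le\varepsilon'.$$

Let $\mathcal A$ consist of the sets on which the density of $\bar P_K^{\rm obs}$ exceeds that of $\bar P_{K'}^{\rm obs}$, for $K,K'\in\mathcal K(\infty)$. A point $(S,x)$ lies in such a set exactly when

$$\det\Sigma_S\,(\nu+x^\top\Sigma_S^{-1}x)^{\nu+|S|}<\det\Sigma'_S\,(\nu+x^\top\Sigma_S'^{-1}x)^{\nu+|S|}.$$

Express both sides through Schur complements of $K$ and $K'$, and clear the positive denominators. The result is a polynomial inequality of degree $D_0=O(p\nu)$ in their entries.

There are at most $p^{2pd}$ pairs of graphs, and each pair leaves at most $k=2p(d+1)$ free entries. By Warren's theorem [War68], $M\ge k$ such polynomials have at most $(CD_0M/k)^k$ sign patterns. Hence $\mathcal A$ has VC dimension $O(pd\log(p/\varepsilon))$.

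At the stated sample size, with probability at least $0.9$, the empirical measure is therefore within $\varepsilon'$ of $P_K^{\rm obs}$ uniformly on $\mathcal A$. Output any $K'\in\mathcal K(\infty)$ with the same property. Then $\mathrm{TV}(\bar P_K^{\rm obs},\bar P_{K'}^{\rm obs})\le4\varepsilon'$, so $\mathrm{TV}(P_K^{\rm obs},P_{K'}^{\rm obs})\le6\varepsilon'$. Lemma 5 finishes the proof. $\square$

#### 4.2.3 Models with a Hidden Direction

A *code* of length $m$ is a triple $(H,A,f)$. Here $H$ is a nonzero matrix with kernel $W\subset\mathbb R^m$, the matrix $A$ is symmetric, $f\in W$ is a unit vector, and

$$x^\top Ax=\langle f,x\rangle^2\qquad\text{for all }x\in W. \tag{4}$$

Its *degree* is the maximum degree of the union of the graphs of $H^\top H$ and $A$. A *witness* for a pattern $S$ is a vector $w\in W$ with $w_S=0$ and $\langle f,w\rangle=1$. This is a sparse, real version of multiplicative secret sharing [CDM00]. Local terms add up to the square of the secret $\langle f,x\rangle$, while a witness changes the secret without changing the observed coordinates.

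For $a>0$, $0<b\le1$ and $t\in[1,2]$, define

$$K_0=aH^\top H+bI,\qquad K_t=K_0+tA,\qquad\zeta=\frac{2\|A\|}{\sigma\sqrt{ab}},$$

where $\sigma$ is the least nonzero singular value of $H$.

Let $R=A-ff^\top$, and let $Q$ be the orthogonal projection onto $W^\perp$. By (4), $\|R\|\le2\|A\|$ and $(I-Q)R(I-Q)=0$. Since $\|Qx\|\le\|Hx\|/\sigma$ and $x^\top K_0x\ge2\sqrt{ab}\,\|Hx\|\|x\|$, we obtain

$$|x^\top Rx|\le2\|R\|\|x\|\|Qx\|\le\zeta\,x^\top K_0x. \tag{5}$$

**Lemma 6.** *Suppose $\|A\|=1$ and $\zeta\le1/4$. Then $K_t\succeq bI/2$. Write $\Sigma=K_t^{-1}$, and let $I_S$ be the Fisher information about $t$ in $X_S$.*

*(i) For every $S$, $I_S\le1+4m\zeta^2$.*

*(ii) If $S$ has a witness $w$, then $I_S\le b^2\|w\|^4+4m\zeta^2$.*

*(iii) If $\Sigma_S\succeq I/(rb)$, then $I_S\le Cmr^2(b^2+\zeta^4)$.*

**Proof.** By (5), $K_t\succeq\frac12K_0+tff^\top$. Hence

$$\|\Sigma\|\le2/b,\qquad f^\top\Sigma f\le1/t,\qquad\|\Sigma^{1/2}R\Sigma^{1/2}\|\le2\zeta.$$

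Let $\Pi$ be the orthogonal projection onto the span of $\{\Sigma^{1/2}e_i:i\in S\}$. Then

$$2I_S=\|\Sigma_S^{-1/2}(\Sigma A\Sigma)_S\Sigma_S^{-1/2}\|_F^2=\|\Pi\Sigma^{1/2}A\Sigma^{1/2}\Pi\|_F^2. \tag{6}$$

Substituting $A=ff^\top+R$ gives $I_S\le v^2+4m\zeta^2$, where

$$v=\|\Pi\Sigma^{1/2}f\|^2=\operatorname{Var}\mathbb E[\langle f,X\rangle\mid X_S]\le1.$$

This proves (i).

For (ii), let $U$ be the complement of $S$. By Cauchy–Schwarz and (4),

$$\operatorname{Var}(\langle f,X\rangle\mid X_S)=f_U^\top\big((K_t)_U\big)^{-1}f_U\ge\frac1{w^\top K_tw}=\frac1{t+b\|w\|^2}.$$

So $v\le1/t-1/(t+b\|w\|^2)\le b\|w\|^2$.

For (iii), the identity $a\Sigma H^\top H=I-\Sigma(tA+bI)$ gives $\|\Sigma Q\|\le7/(ab\sigma^2)\le2\zeta^2$. Since $R=QR+(I-Q)RQ$, we get $\|\Sigma R\Sigma\|\le16\zeta^2/b$. Also $K_tf=(t+b)f+tQRf$, so $\|\Sigma f\|\le1+4\zeta^2\le2$. Thus $\|\Sigma A\Sigma\|\le4+16\zeta^2/b$, and the first expression in (6) gives (iii). $\square$

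**Splitting.** To handle small $\eta$, we replace each coordinate by $r$ *shares*. Define $F:\mathbb R^{mr}\to\mathbb R^m$ by $(Fy)_i=r^{-1/2}\sum_sy_{is}$. Since $FF^\top=I$, the triple $(HF,F^\top AF,F^\top f)$ is a code with the same $\sigma$, $\|H\|$ and $\|A\|$. If the original degree is $d_0$, the new degree is less than $r(d_0+1)$.

Call an original coordinate *exposed* if all of its shares are observed. These events are independent and have probability $\theta^r$. We use two facts.

- A witness for the exposed set lifts to a witness for the split code: place $\sqrt r\,w_i$ on one missing share of each $i$ with $w_i\ne0$.
- If no coordinate is exposed, Lemma 6(iii) applies. Indeed, $K_t$ acts as $bI$ on $\ker F$, so $\Sigma\succeq(I-F^\top F)/b$, and $(I-F^\top F)_S\succeq I/r$.

#### 4.2.4 Construction of a Grid Code

The following code is a real analogue of the planar surface code [BK98]. The transposition in it corresponds to folding that code [Mou16], and the use of percolation for erasures follows [SBD09].

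For $L\ge2$, let $D$ be the $(L-1)\times L$ difference matrix, $(Du)_i=u_{i+1}-u_i$. The coordinates of the code are the entries of an $L\times L$ matrix $Y$ and an $(L-1)\times(L-1)$ matrix $Z$. Set

$$H(Y,Z)=DY-ZD,\qquad A(Y,Z)=(Y^\top,-Z^\top),\qquad f=(\mathbf 1\mathbf 1^\top/L,\ 0).$$

View $Y_{ij}$ as a flow on the grid edge from $(i-1,j)$ to $(i,j)$, and $Z_{ij}$ as a flow from $(i,j)$ to $(i,j+1)$. With $Z_{i0}=Z_{iL}=0$, the equation $DY=ZD$ reads

$$Y_{i+1,j}-Y_{ij}+Z_{ij}-Z_{i,j-1}=0.$$

This is conservation of flow at every vertex of the interior columns $1\le i\le L-1$.

**Lemma 7.** *This triple is a code of degree at most $7$ and length at most $2L^2$. It has $\|A\|=1$, $\|H\|^2\le8$ and $\sigma\ge2/L$, and its secret is the total left-to-right flow $\phi$.*

*Suppose each edge is exposed independently with probability at most $1/100$. Then an unexposed left-to-right path exists with probability at least $1-e^{-L}$. The same bound holds for a top-to-bottom path within the interior columns.*

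**Proof.** The map $D$ is onto and its kernel is spanned by $\mathbf 1$. If $DY=ZD$, then $Y\mathbf 1=\phi\mathbf 1$, where $\phi=\sum_jY_{1j}=\langle f,(Y,Z)\rangle$. Moreover, $Z$ is the map induced by $Y$ on $\mathbb R^L/\ker D$. The eigenvalues of $Y$ are therefore those of $Z$ together with $\phi$, and

$$\operatorname{tr}Y^2-\operatorname{tr}Z^2=\phi^2.$$

This is (4).

Each edge lies in at most two equations, each having at most four terms, and $A$ is a signed permutation. This gives the bounds on the degree, $\|H\|$ and $\|A\|$. Also

$$\|H^\top y\|\ge\|D^\top y\|_F\ge2\sin(\pi/2L)\,\|y\|_F\ge(2/L)\|y\|_F.$$

Finally, if the required path is absent, planar duality gives a self-avoiding dual path that starts on a fixed side and crosses $L-1$ exposed edges. This has probability at most $L\,3^{L-2}\,100^{1-L}\le e^{-L}$. $\square$

A unit flow along an unexposed left-to-right path is a witness with $\|w\|^2\le2L^2$.

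#### 4.2.5 Proof of Theorem 1(c)

**Lemma 8.** *Let $(K_t)_{t\in[1,2]}$ be a smooth family of $m\times m$ precision matrices of degree at most $d$, where $m\le p$. Assume that:*

- *all spectra lie in one interval $[\lambda,\Lambda\lambda]$;*
- *$K_t^{-1}K_{t'}$ has an eigenvalue at distance at least $|t-t'|/3$ from $1$;*
- *$\mathbb E_SI_S\le\bar I$ for all $t$.*

*Then $n^*(\Lambda)\ge cp/(m\bar I\varepsilon^2)$.*

**Proof.** Take $q=\lfloor p/m\rfloor$ independent blocks with parameters in $\{1,1+\gamma\}$, where $\gamma=2000\varepsilon/\sqrt q$. Let the leftover coordinates be independent with precision $\lambda$.

By (1), two of these models within total variation $2\varepsilon$ differ in at most $0.09q$ blocks. Rounding a successful estimator to the nearest model thus gives expected Hamming error at most $0.19q$.

By Assouad's lemma [Tsy09, Theorem 2.12], some two models that differ in one block must then have $n$-sample laws at total variation distance at least $0.62$. The Hellinger bound shows that this distance is at most $\gamma\sqrt{n\bar I}/2$. $\square$

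**A clique.** Take $m=d+1$, $v=\mathbf 1/\sqrt m$ and $K_t^{-1}=I-(1-t/\Lambda)vv^\top$. A complete sample has information at most $1/2$. Any other pattern has $\Sigma_S\succeq I/m$, and hence $I_S\le m^2/\Lambda^2$. Lemma 8 gives, for every $\eta$,

$$n^*(\Lambda)\ge\frac{cp}{d^3\varepsilon^2}\min\{\theta^{-d},\Lambda^2\}. \tag{7}$$

In particular, the factor $p/\varepsilon^2$ in Theorem 1(a) is necessary.

Put $L=\lceil\log\Lambda\rceil$. For any fixed constant $C_1$, (7) already proves Theorem 1(c) when $\Lambda\le(dL)^{C_1}$. So assume $\Lambda>(dL)^{C_1}$ with $C_1$ large.

**The grid.** Split the grid code with $r=\lfloor d/8\rfloor$. Since $\eta\ge50/d$, we have $d>50$, $r\ge d/10$ and $\theta^r\le e^{-5}<1/100$. The split code has degree at most $d$ and length $m\le2rL^2\le p$. Choose

$$b^2=\max\{\theta^{r/2}\Lambda^{-1/2},\ \Lambda^{-2/3}\},\qquad a=\Lambda b/32.$$

Then $\zeta^2\le32L^2/(\Lambda b^2)\le32L^2\Lambda^{-1/3}$, so $m\zeta^2\le1/16$.

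The spectra lie in $[b/2,\,8a+3]\subseteq[b/2,\,\Lambda b/2]$. The eigenvalue condition of Lemma 8 follows from $f^\top K_tf=t+b$.

To bound the information, we distinguish three kinds of pattern.

| Pattern | Probability at most | Bound on $I_S$ from Lemma 6 |
|---|---|---|
| No edge exposed | $1$ | $Cmr^2(b^2+\zeta^4)$ |
| Some edge exposed, and an unexposed left-to-right path exists | $2L^2\theta^r$ | $4r^2L^4b^2+4m\zeta^2$ |
| No unexposed left-to-right path | $1/\Lambda$ | $2$ |

Our choice of $b$ ensures that $\zeta^4\le CL^4b^2$, $\theta^r\zeta^2\le32L^2b^2$ and $1/\Lambda\le b^2$. We may therefore take $\bar I=(dL)^Cb^2$, and Lemma 8 gives

$$n^*(\Lambda)\ge\frac{p}{\varepsilon^2(dL)^C}\min\{\theta^{-r/2}\sqrt\Lambda,\ \Lambda^{2/3}\}.$$

If the first term is the smaller, we are done, since $r/2\ge d/20$. Otherwise $\theta^{-3r/2}\ge\sqrt\Lambda$. Then $\theta^{-d}\ge\theta^{-r/2}\sqrt\Lambda$, and (7) finishes the proof. $\square$

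**Remark.** Weak edges are not the cause of this bound. Before splitting, take each pair $u\ne v$ with $A_{uv}\ne0$ in turn. Combine at most two of the original rows of $H$ into a bounded integer vector $g$ with $g_ug_v\ne0$, and append $j$ copies of $g$ to $H$. Each affected entry of $H^\top H$ vanishes for at most one $j$, so a bounded $j$ makes all of them nonzero.

The kernel is unchanged, $\sigma$ does not decrease, and the degree and $\|H\|$ stay bounded. The grid argument then works with different constants. Since $H^\top H$ is integral and $a\gg r$, every edge now has partial correlation at least $c$ in absolute value.

#### 4.2.6 Proof of Theorem 2

A single grid would give only $\exp(c\sqrt{\eta p})$. We improve this by combining many small grids with an outer code.

**Lemma 9.** *There is an absolute constant $\theta_0>0$ with the following property. For every large power of two $N$, there is a code of degree at most $C$ and length at most $CN\log^2N$ that has a witness with probability at least $1-e^{-cN}$, whenever its coordinates are exposed independently with probability at most $\theta_0$.*

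**Proof.** *The outer code.* We use the idea of hiding a generic evaluation of a polynomial inside a fast Fourier transform [GJR18].

Let $g(s)=\sum_{k<N}\alpha_k\cos ks$. A fast Fourier transform, written in real arithmetic, computes the $4N$ values $g(2\pi j/4N)$ from $\alpha$. It has $O(N\log N)$ wires $v_i$ and linear equations $\sum_i\beta_{ei}v_i=0$. Each equation contains $O(1)$ wires, and each wire lies in $O(1)$ equations.

For each set of fewer than $N$ wires, choose a nonzero $g$ for which all of those wires vanish. Then choose a real number $\omega$ that is not a zero of any of these finitely many functions. The trigonometric polynomial $g^2$ has degree less than $2N$, so interpolation gives constants $\lambda_i$, supported on the output wires, such that

$$g(\omega)^2=\sum_i\lambda_iv_i^2\qquad\text{for all }\alpha.$$

*The composed code.* Give each wire $i$ and each equation $e$ its own grid of side $L$. Besides conservation in each grid, impose

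$$Y^e_{1j}=\sum_i\beta_{ei}Y^i_{1j},\qquad Y^e_{Lj}=0\qquad(1\le j\le L).$$

Summing over $j$ shows that the total flows $\phi_i$ satisfy the equations of the circuit. They therefore come from some $g$, and

$$\sum_i\lambda_i\big(\operatorname{tr}(Y^i)^2-\operatorname{tr}(Z^i)^2\big)=g(\omega)^2.$$

The witnesses below show that the linear functional $g(\omega)$ is not identically zero on the kernel. After rescaling, we thus have a code of bounded degree whose secret is proportional to $g(\omega)$.

*Witnesses.* Call wire $i$ *good* if both of the following hold.

- Some left-to-right path $\pi_i$ is unexposed simultaneously in grid $i$ and in the grids of all equations containing $i$.
- Each of those equation grids has an unexposed top-to-bottom path in its interior columns.

Apply Lemma 7 to the superposition of these $O(1)$ grids. For small $\theta_0$, a wire is bad with probability at most $Ce^{-L}$.

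Suppose fewer than $N$ wires are bad. Take wire values $v$ that vanish on the bad wires and have $g(\omega)\ne0$. In each good grid $i$, send $v_i$ units along $\pi_i$.

In each equation grid $e$ that involves a good wire, fix an unexposed top-to-bottom path and a vertex on it. For each good $i$, send $\beta_{ei}v_i$ units along $\pi_i$ until it meets that path, and then along that path to the fixed vertex. Flow is conserved at this vertex because $\sum_i\beta_{ei}v_i=0$. With all other flows zero, every constraint holds, and rescaling gives a witness.

*Probability.* Any $N$ wires include $k=\lceil cN\rceil$ wires of which no two share an equation. These are bad independently. The probability of having $N$ bad wires is therefore at most

$$\binom{CN\log N}{k}(Ce^{-L})^k\le(Ce^{-L}\log N)^k\le e^{-k}$$

for $L=\lceil C\log\log N\rceil$. The length is $O(NL^2\log N)=O(N\log^2N)$. $\square$

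Split this code with $r=\lceil\log(1/\theta_0)/\eta\rceil$, so that $\theta^r\le\theta_0$. Choose $N\asymp\eta p/\log^2p$ so that two copies fit into $p$ coordinates, and let any leftover coordinates be independent. On the two copies, consider the precision matrix

$$I_2\otimes K_0+G\otimes A,\qquad\text{with}\quad G=I_2\quad\text{or}\quad G=\begin{pmatrix}1&-0.95\\-0.95&1\end{pmatrix}.$$

These two choices define $K$ and $K'$. Their degree is $O(r)$, which is at most $d$ when $\eta\ge C/d$.

Fix $b$ and let $a\to\infty$, so that $\zeta\to0$. By (5), both matrices are eventually positive definite. By (5) and (1), replacing $A$ by $ff^\top$ changes the covariance by a relative $o(1)$, and the law by $o(1)$ in total variation.

After this replacement, the two copies are

$$X^j=X^j_\circ+\xi_jf\quad(j=1,2),\qquad\xi\sim\mathcal N\big(0,(G+bI)^{-1}\big).$$

Here $\xi,X^1_\circ,X^2_\circ$ are independent, and each $X^j_\circ$ is Gaussian on $f^\perp$ with precision $K_0$. Only $\xi$ depends on $G$. For the second choice of $G$, the correlation of $\xi_1$ and $\xi_2$ tends to $0.95$ as $b\to0$.

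Suppose the pattern of copy $j$ has a witness $w$. Then $X^j$ has the same observed coordinates as $X^j_\circ+\xi_j(f-w)$. The vector $f-w$ lies in $W\cap f^\perp$, where $K_0$ acts as $bI$. So this shift changes the law of $X^j_\circ$ by $O(\sqrt b\,|\xi_j|\,\|f-w\|)$ in total variation.

Taking first $b$ small and then $a$ large, we obtain properties 1 and 2 together with

$$\mathrm{TV}(P_K^{\rm obs},P_{K'}^{\rm obs})\le3e^{-cN}.$$

A test with both errors at most $0.1$ therefore needs $3ne^{-cN}\ge0.8$. Finally, (1) applied to the pair of secrets gives $\mathrm{TV}(P_K,P_{K'})>2\varepsilon$, so a successful estimator provides such a test. $\square$

#### 4.2.7 Proof of Proposition 3

Let $v=(1,1,1,0,\dots,0)/\sqrt3$ and $\Sigma_t=I-(1-t/\Lambda)vv^\top$. By (1), the models with $t=1$ and $t=2$ are more than $2\varepsilon$ apart. We show that the estimator cannot distinguish them.

Condition on the patterns. Then $\Sigma^n$ is a function of the sum of the outer products of the zero-filled samples. Write this sum as $M'+M''_t$, where $M'$ collects the samples with exactly two observed coordinates. The two terms are independent.

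All $2\times2$ principal submatrices of $\Sigma_0$ are nonsingular. Generating the samples in $M'$ from $\Sigma_0$ instead of $\Sigma_t$ therefore costs $O(n/\Lambda^2)=o(1)$ in KL divergence.

With probability tending to one over the patterns, $M'$ is then a sum of independent $2\times2$ Wishart matrices, one for each pair of coordinates, each with $\Theta(n)$ degrees of freedom. After standardization, each converges in total variation to a nondegenerate Gaussian. This is Prokhorov's theorem for i.i.d. sums with finite variance and an absolutely continuous convolution power (see [BC16]). Consequently, shifting $M'$ by any symmetric matrix of size $o(\sqrt n)$ changes its law by $o(1)$.

Couple the remaining samples as $X_0+\sqrt{t/\Lambda}\,\xi v$, with independent $X_0\sim\mathcal N(0,\Sigma_0)$ and $\xi\sim\mathcal N(0,1)$. Then

$$M''_2-M''_1=O_P\big(\sqrt{n/\Lambda}+n/\Lambda\big)=o_P(\sqrt n).$$

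So the two laws of $M'+M''_t$ are within $o(1)$ in total variation. $\square$

## 5 Numerical Example

The smallest grid code has five coordinates and can be checked by hand. Take $L=2$,

$$Y=\begin{pmatrix}3+s&-1\\1+s&1\end{pmatrix},\qquad Z=2.$$

For every $s$, both $DY$ and $ZD$ equal $(-2,\ 2)$. The secret is $\phi=2+s$, and

$$\operatorname{tr}Y^2-Z^2=(3+s)^2-2(1+s)+1-4=(2+s)^2.$$

If $Y_{11}$ and $Y_{21}$ are missing, the three observed entries do not depend on $s$. Yet the sparse term $tA$ in the precision matrix controls the variance of $\phi$. On larger grids, the entries along any missing left-to-right path play the same role.

## 6 Concluding Remarks

Pairwise covariances do waste samples, and a suitably constrained likelihood reduces the cost of ill-conditioning from $\Lambda^2$ to the optimal $\sqrt\Lambda$. Sparsity removes this cost entirely when the missing rate is below a constant multiple of $1/d$, and fails to remove it above a larger multiple.

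Three questions remain open. The constants $1/6$ and $50$ in the threshold do not match. The estimator in Theorem 1(a) is not computationally efficient. Finally, we do not know whether the factor $\log^2p$ in Theorem 2 can be removed.
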